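\documentclass[aps,amsmath,onecolumn,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\title{When can a quantum system learn without failing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian updates of a distribution stored in quantum amplitudes are usually performed by postselection, and a long sequence of them generically fails. We ask when failure can be avoided by a learner that knows its model and the time but keeps no other record of its data. For Gaussian, Poisson and multinomial data with conjugate priors, we show that Bayes' rule is an exact, deterministic quantum channel on the stored state. We then prove a converse for any number of parameters. A smooth model with this property must be an exponential family. If that family is steep, it must be Gaussian when its statistic is continuous, and a product of Poisson and multinomial families when its statistic is a vector of counts without gaps. Finally, the learner for $L$ coin tosses fits, at fixed error, in dimension $O(\sqrt{L\log L})$. This is nearly optimal, and every classical learner that samples the same posterior needs $\Omega(L)$ states.
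\end{abstract}
\maketitle

\section{Introduction}

A probability distribution can be held in the amplitudes of a single quantum register. Such a state, known as a qsample, looks like an economical memory for an agent that learns about a latent variable $x$. The difficulty is that the agent must respond to evidence $E$ by applying Bayes' rule,
\begin{equation}
P(x)\mapsto \frac{P(E|x)P(x)}{\int P(E|x')P(x')\,\mathrm{d}x'},
\end{equation}
and this map is nonlinear.

Wiebe and Granade~\cite{WG} studied such agents. They implement the update by quantum rejection sampling~\cite{ORR,LYC} and find that the probability of completing $L$ updates generically decays exponentially. They use lower bounds on search to rule out better blackbox methods, and they restore reliability, approximately, with a classical backup or a repetition code. The later schemes that we know of also postselect~\cite{Belis}, or prepare the posterior using access to the whole data set~\cite{HW}.

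These limitations concern updates that work on arbitrary states with a blackbox likelihood. An actual learner may know its model, its original prior and the number of observations so far. It has forgotten only their values, so its register is in one of the states that those values could have produced. For which models does this promise allow the update to succeed with certainty?

We show that it does for Gaussian, Poisson and multinomial data. Our main result is that, under the regularity conditions stated in Section~\ref{sec:limits}, no other model of continuous or count data has this property. No smooth choice of prior makes it possible for exponential waiting times, a Gaussian of unknown variance, a Cauchy location, geometric counts, or coupled Ising spins in unknown fields. We also show that the resulting learner for a coin needs asymptotically half as many qubits as any classical learner needs bits.

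Several of our ingredients are known. We start from the Gram matrix criterion for converting pure states~\cite{CJW}. Our channels are coherent versions of the perturbed-observation Kalman update~\cite{BLE}, the beta--gamma identity~\cite{Lukacs} and the stick-breaking identity~\cite{Seth}. The first half of the converse resembles the Pitman--Koopman--Darmois theorem~\cite{Koopman}. The second half determines when a reciprocal likelihood is a Laplace transform in the mean parameter. The closest problem we know is Letac's duality~\cite{Letac}, which asks this of the exponential of the rate function. In one dimension our answer consists of three of Morris's six quadratic families~\cite{Morris}.

Quantum memory is already known to help in distinguishing coins~\cite{AD}, accumulating durations~\cite{YCH} and classifying sequences~\cite{Ng}, sometimes by more than we find here. Our memory result fixes both the quantum and the classical exponent for online posterior sampling. Its classical half builds on the coin-problem bound of Braverman, Garg and Zamir~\cite{BGZ}.

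\section{Failure-free Bayesian updating}

A model consists of a prior $\pi$ and strictly positive likelihoods $P(E|x)$, which are probabilities or densities in $E$. Observations are independent given $x$. A record $h=(E_1,\ldots,E_t)$ has likelihood $P(h|x)=\prod_iP(E_i|x)$, and we assume that $P(h)=\int P(h|x)\,\mathrm{d}\pi$ is finite. The posterior qsample is the unit vector
\begin{equation}
\psi_h(x)=\sqrt{P(h|x)/P(h)}
\end{equation}
in $L^2(\pi)$. When the prior has a density, we identify it with the wavefunction $\sqrt{P(x|h)}$.

\begin{definition}
A model is \emph{failure-free} if for every $t$ and every outcome $E$ there is a quantum channel $\Lambda_{t,E}$ that maps $\psi_h$ to $\psi_{hE}$ for all records $h$ of length $t$.
\end{definition}

This is the quantum Bayesian update of~\cite{WG}, required only on states that can occur. Its existence is governed by the predictive probability of $E$ halfway between two records,
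\begin{equation}
q_E(h,h')=\frac{\int P(E|x)\sqrt{P(h|x)P(h'|x)}\,\mathrm{d}\pi}{\int \sqrt{P(h|x)P(h'|x)}\,\mathrm{d}\pi}.
\end{equation}

\begin{lemma}\label{lem:gram}
The channel $\Lambda_{t,E}$ exists if and only if $1/q_E(h,h')$ is a positive semidefinite kernel on records of length $t$.
\end{lemma}
\begin{proof}
The outputs are pure, so a dilation of the channel maps $\psi_h$ to $\psi_{hE}\otimes\gamma_h$ for some unit vectors $\gamma_h$. Taking inner products gives
\begin{equation}
\langle\gamma_h|\gamma_{h'}\rangle=\frac{\langle\psi_h|\psi_{h'}\rangle}{\langle\psi_{hE}|\psi_{h'E}\rangle}
=\frac{\sqrt{q_E(h,h)\,q_E(h',h')}}{q_E(h,h')}.
\end{equation}
Vectors with these inner products exist exactly when $1/q_E$ is positive semidefinite. Given such vectors, $\psi_h\mapsto\psi_{hE}\otimes\gamma_h$ extends to an isometry on the closed span of the $\psi_h$. Discarding the second factor gives the channel, which may act arbitrarily on the orthogonal complement.
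\end{proof}

\begin{corollary}\label{cor:finite}
A model with finitely many outcomes and finitely many hypotheses, at least two, with distinct likelihood functions and positive prior weights, is not failure-free.
\end{corollary}
\begin{proof}
Away from finitely many hyperplanes, a vector $y$ of outcome frequencies has a unique most likely hypothesis $\hat x(y)$. Take long records with rational frequencies $y$ and $y'$, chosen so that $y$, $y'$ and their midpoint avoid these hyperplanes. In the limit, the $2\times2$ minors in Lemma~\ref{lem:gram} give
\[
P\big(E\big|\hat x(\tfrac{y+y'}2)\big)^2\ge P(E|\hat x(y))\,P(E|\hat x(y')).
\]
Since $\hat x(y)=x$ near $y=P(\cdot|x)$, some $P(E|\hat x(y))$ is a nonconstant step function along a generic rational segment. Place $y$ and $y'$ on opposite sides of a jump, close to it, with their midpoint on the side of the smaller value. This violates the inequality.
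\end{proof}

Discretizing the latent variable at the outset therefore destroys exactness. We keep it continuous for now and return to finite registers in Section~\ref{sec:small}.

\section{Conjugate updating}

A smooth invertible change of variables acts unitarily on wavefunctions, once the square root of its Jacobian is included. It carries the qsample of a distribution to the qsample of its image. It thus suffices to find an ancilla variable $w$ and a bijection $(x,w)\mapsto(x',w')$, both depending only on $t$ and $E$, such that $x'$ follows the new posterior and is \emph{independent} of $w'$. The output is then a product state, and $w'$ can be discarded.

\begin{theorem}\label{thm:conj}
The following models, and their products, are failure-free: Gaussian data of known variance with a Gaussian prior on the mean, Poisson data with a gamma prior, and multinomial data with a Dirichlet prior.
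\end{theorem}
\begin{proof}
In each case $\tau=\tau_0+t$ is known to the learner, and the other parameters of the posterior are not.

For Gaussian data, scaled to unit variance, the posterior is $N(m,1/\tau)$. Take $w\sim N(0,1)$ and set
\begin{equation}
x'=\frac{\tau x+E+w}{\tau+1},\qquad w'=x-w.\label{eq:gauss}
\end{equation}
These variables are jointly Gaussian and uncorrelated. The mean of $x'$ is $m'=(\tau m+E)/(\tau+1)$ and its variance is $1/(\tau+1)$, as required.

For Poisson data the posterior is gamma with shape $a$ and rate $\tau$. If $E=0$, rescale $x$ by $\tau/(\tau+1)$. Otherwise take $w$ gamma with shape $E$ and rate $1$, and set
\begin{equation}
x'=\frac{\tau x+w}{\tau+1},\qquad w'=\frac{w}{\tau x+w}.
\end{equation}
A sum of independent gamma variables of equal rate is independent of their proportions. Hence $x'$ is independent of $w'$, and it is gamma with shape $a+E$ and rate $\tau+1$.

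For a single categorical trial the posterior is Dirichlet with parameters $a_i$ that sum to $\tau$. On outcome $j$, take $w\sim{\rm Beta}(1,\tau)$ and set
\begin{equation}
x'=(1-w)x+we_j,\qquad w'=w/x'_j,
\end{equation}
where $e_j$ is the $j$th unit vector. This is invertible because $w=w'x_j'$. Let $\Gamma_i$ and $\Gamma_*$ be independent unit-rate gamma variables with shapes $a_i$ and $1$. The independent pair $(x,w)$ can be realized as $x_i=\Gamma_i/\sum_k\Gamma_k$ and $w=\Gamma_*/(\Gamma_*+\sum_k\Gamma_k)$. Then $x'$ is the vector of proportions after $\Gamma_j$ is replaced by $\Gamma_j+\Gamma_*$. It has the updated Dirichlet law and is independent of $w'=\Gamma_*/(\Gamma_j+\Gamma_*)$.

A multinomial observation is processed one trial at a time, and a product one factor at a time.
\end{proof}

The theorem does not conflict with the lower bounds of~\cite{WG}, since these channels use the form of the likelihood. The Gaussian channel also repairs errors without any redundant encoding.

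\begin{corollary}
Suppose that at time $s$ the Gaussian learner's state is corrupted, and has mean excitation number $\bar n$ in the oscillator whose ground state is the correct qsample. At each later time $t$, its infidelity with the correct qsample is at most $\bar n(\tau_0+s)/(\tau_0+t)$.
\end{corollary}
\begin{proof}
In standardized coordinates,~\eqref{eq:gauss} is the rotation that takes $(\sqrt\tau(x-m),w)$ to
\[
\big(\sqrt{\tau+1}\,(x'-m'),\ \sqrt{\tau/(\tau+1)}\,(w'-m)\big).
\]
This is a beam splitter of transmissivity $\tau/(\tau+1)$ with vacuum in its second port. The mean excitation number is multiplied by this factor at each step, and it bounds the infidelity.
\end{proof}

\section{Limits of failure-free updating}\label{sec:limits}

We now prove the converse. By a Laplace transform we mean a function $f(y)=\int e^{\xi\cdot y}\,\mathrm{d}\nu(\xi)$ with $\nu$ a nonzero positive measure. On the interior $\DD$ of its convex domain of convergence, $f$ is log-convex. It is holomorphic on the tube $\DD+i\RR^d$, where $|f(y)|\le f({\rm Re}\,y)$. We use two further facts.
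\begin{itemize}
\item[(L1)] If $f$ is continuous on an open box and $f((y+y')/2)$ is a positive semidefinite kernel, then $f$ is zero or a Laplace transform there~\cite{Widder,Devinatz}.
\item[(L2)] In one variable, a finite endpoint of the interval of convergence is a singularity~\cite{Widder}. Along any real line through $\DD$, the integral therefore converges as far as $f$ continues analytically.
\end{itemize}

Our regularity assumption says, in essence, that some data set has a well-behaved maximum likelihood estimate.

\begin{definition}\label{def:smooth}
A model on a connected open subset of $\RR^d$ is \emph{smooth} if each $P(E|x)$ is real analytic in $x$, and there are a record $h_0$ and an interior point $x_0$ of the support of $\pi$ with the following properties.
\begin{enumerate}
\item $\log P(h_0|x)$ has a maximum at $x_0$ with negative definite Hessian, and its supremum outside any neighborhood of $x_0$ is strictly smaller.
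\item The scores $\nabla\log P(E|x_0)$ span $\RR^d$.
\item $P(E|x)P(h_0|x)$ is bounded in $x$ for each $E$.
\end{enumerate}
\end{definition}

We also need notation for exponential families. Let $\mu$ be a probability measure on $\RR^d$ that is not carried by a hyperplane. Let $S$ be its support and $C$ the closed convex hull of $S$. Suppose that $A(\eta)=\log\int e^{\eta\cdot u}\,\mathrm{d}\mu(u)$ is finite near $0$. Write $\eta(y)$ for the inverse of the mean map $\nabla A$ and $I$ for the Legendre transform of $A$. Then $\nabla I=\eta$, and $H=\nabla^2I$ is the inverse covariance matrix. The reciprocal likelihood of the value $u$ at mean $y$ is
\begin{equation}
F_u(y)=e^{A(\eta(y))-u\cdot\eta(y)},\qquad\text{and}\qquad \nabla\log F_u=H(y)(y-u).\label{eq:F}
\end{equation}
The family is \emph{steep} if $|\nabla A|$ diverges at the boundary of the domain of $A$. This holds whenever that domain is open, and it implies that the means fill the interior $M$ of $C$~\cite{BN}.

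\begin{theorem}\label{thm:exp}
A smooth failure-free model is an exponential family,
\[
P(E|x)=P(E|x_0)\,e^{T(E)\cdot\eta(x)-A(\eta(x))},
\]
where $T(E)\in\RR^d$ and $\mu$ is the law of $T$ at $x_0$. If the family is steep, then $F_u$ is a Laplace transform on $M$ for every $u\in S$.
\end{theorem}
\begin{proof}
Let $g_E(x)=\log[P(E|x)/P(E|x_0)]$. Let $G$ be the average of $g_E$ over the $m$ entries of $h_0$, and let $r_E=g_E-G$. Take any finite set $\mathcal S$ of outcomes whose scores span $\RR^d$, and define
\[
G_\delta=G+\sum_{E\in\mathcal S}\delta_Er_E,\qquad \delta\in\Delta=(0,\delta_0)^{\mathcal S}.
\]
Choose an open ball $U$ about $x_0$, inside the support of $\pi$, so small that on its closure $\nabla^2G\prec0$, the vectors $\nabla r_E$ with $E\in\mathcal S$ span, and $x\mapsto(g_E(x))_{E\in\mathcal S}$ is injective. Outside $U$ we have $G\le-\gamma<0$. Condition 3 gives $g_E\le c_E-mG$ everywhere. For small $\delta_0$ it follows that $G_\delta\le G/2$ outside $U$ and $\nabla^2G_\delta\prec0$ inside it. Since $G_\delta(x_0)=0$, the function $G_\delta$ has a unique maximizer $\hat x(\delta)$, which is its only critical point in $U$. By the implicit function theorem, $\hat x$ is a submersion.

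For rational $\delta$ and sufficiently divisible $t$, the function $tG_\delta$ is, up to a constant, the log-likelihood of a record of length $t$. That record has $t\delta_E$ copies of each $E\in\mathcal S$ and is filled out with copies of $h_0$. For the records belonging to $\delta$ and $\delta'$, the quantity $q_E$ is the mean of $P(E|x)$ under the measure proportional to $\exp(tG_{(\delta+\delta')/2})\,\mathrm{d}\pi$. Its normalizing constant is at least $e^{-o(t)}$. By the bounds above, the exterior of $U$ contributes $O(e^{-\gamma t/2})$ to both numerator and denominator. Hence for every outcome $E$,
\[
q_E\longrightarrow P\big(E\big|\hat x(\tfrac{\delta+\delta'}2)\big).
\]
Lemma~\ref{lem:gram}, continuity and (L1) now show that each $f_E(\delta)=e^{-g_E(\hat x(\delta))}$ is a Laplace transform on $\Delta$.

Fix $\delta$, and let $a\in\RR^{\mathcal S}$ satisfy $\sum_Ea_E\nabla r_E(\hat x(\delta))=0$. Moving $\delta$ along $a$ does not change $\hat x$, so each $f_E$ is constant on a segment. Its second derivative there, $\int(a\cdot\xi)^2e^{\xi\cdot\delta}\mathrm{d}\nu$, must vanish. Thus $\nu$ is carried by $a^\perp$, and $f_E$ is invariant along $a$ throughout $\Delta$. By injectivity the same is true of $\hat x$. The critical point equation then gives $\sum_Ea_E\nabla r_E=0$ on the open set $\hat x(\Delta)$. The $r_E$ are analytic and vanish at $x_0$, so $\sum_Ea_Er_E=0$ identically.

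Such vectors $a$ form a space of dimension $|\mathcal S|-d$, and $\mathcal S$ may be enlarged at will. The span of all the $r_E$ therefore has dimension $d$. In a basis $\eta_1(x),\ldots,\eta_d(x)$ of this span, write $r_E=T(E)\cdot\eta$. Normalization of $P(\cdot|x)$ gives $G=-A(\eta)$, which is the stated form. The map $\eta$ is a local diffeomorphism on $U$, so $A$ is finite near $0$. Condition 1 gives $\nabla^2A(0)\succ0$.

Finally, the critical point equation says that the mean of $T$ at $\hat x(\delta)$ is $y=\sum_{E\in\mathcal S}\delta_ET(E)$. Hence $f_E(\delta)=F_{T(E)}(y)$ for every outcome $E$. The linear map $\delta\mapsto y$ has rank $d$, so the kernels $F_{T(E)}((y+y')/2)$ are positive semidefinite on a common box. Taking limits gives the same for every $F_u$ with $u\in S$. We apply (L1) on the box and extend to the convex set $M$ by (L2).
\end{proof}

It remains to find the families for which every $F_u$ is a Laplace transform. We call $T$ \emph{continuous} if $S$ is connected or if $\mu$ gives no mass to any hyperplane. We call $T$ a \emph{count vector} if, after an affine change of coordinates,
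\[
\{0,e_1,\ldots,e_d\}\subseteq S=C\cap\ZZ^d\subseteq\RR_+^d.
\]
For $d=1$ this says that the possible values are $0,\ldots,n$ or all the nonnegative integers.

\begin{theorem}\label{thm:class}
Consider a smooth failure-free model whose exponential family is steep.
\begin{enumerate}
\item If $T$ is continuous, then it is Gaussian with a covariance that does not depend on $x$.
\item If $T$ is a count vector, then its coordinates split into independent Poisson and multinomial blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the first claim here and the second in Appendix~\ref{app:count}. By~\eqref{eq:F}, log-convexity of $F_u$ reads
\begin{equation}
H(y)+\partial_{y-u}H(y)\succeq0,\label{eq:hess}
\end{equation}
where $\partial_{y-u}$ is a directional derivative. The left side is affine in $u$, so the inequality extends from $S$ to $C$. If $C=\RR^d$, sending $u$ to infinity in opposite directions shows that $H$ is constant. Then $A$ is quadratic and $T$ is Gaussian.

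Suppose instead that $C$ has a boundary point $u$. Let $X$ be a nonconstant affine function with $X\ge0$ on $C$ and $X(u)=0$. Fix $y\in M$ and put $y_\lambda=u+\lambda(y-u)$ for $0<\lambda\le1$. By~\eqref{eq:hess}, $\lambda H(y_\lambda)$ is nondecreasing in $\lambda$. Thus $H(y_\lambda)\preceq H(y)/\lambda$, and integration gives
\begin{equation}
|\eta(y_\lambda)|\le c\log(e/\lambda).\label{eq:log}
\end{equation}
A second integration shows that $I(y_\lambda)$ is bounded. On the other hand, $I(y_\lambda)\ge-sX(y_\lambda)-\log\int e^{-sX}\mathrm{d}\mu$ for all $s>0$. Letting $\lambda\to0$ and then $s\to\infty$ gives $\mu(X=0)>0$.

Since $T$ is continuous, $S$ must then be connected. It meets the hyperplane $X=0$ without lying in it. We may therefore choose $u$ again, in this hyperplane, as a limit of points of $S$ with $X>0$. The bound~\eqref{eq:log} holds for this $u$ too. At mean $y_\lambda$, the density of $T$ relative to $\mu$ at a point $u'$ is $e^{(u'-u)\cdot\eta(y_\lambda)}/F_u(y_\lambda)$. By~\eqref{eq:F} we have $F_u(y_\lambda)\le F_u(y)$. By~\eqref{eq:log} the density is then $\Omega(\sqrt\lambda)$ on the ball $|u'-u|\le1/(2c)$. The mean of $X$ is consequently $\Omega(\sqrt\lambda)$. But that mean equals $\lambda X(y)$, a contradiction as $\lambda\to0$.
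\end{proof}

Within these two classes, the families of Theorem~\ref{thm:conj} are therefore the only ones. The proof uses nothing about the prior beyond its support near $x_0$, and it needs the channels only for large $t$.

\section{Bayesian updating with a small register}\label{sec:small}

We now measure the memory needed to learn a coin under the uniform prior. A learner of dimension $D$ keeps a $D$-level register between observations. It applies a channel that depends on the time and the current outcome, and it produces its output from the final state. A classical learner has $D$ states and uses stochastic matrices. Neither is charged for its clock or for workspace within a step.

Storing the number of heads takes $L+1$ states. After all the data are in, that number can be compressed approximately to about $\frac12\log_2L$ bits~\cite{HT}. We show that a qsample can be maintained online at this compressed size, while a classical memory cannot.

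\begin{theorem}\label{thm:memory}
Consider $L\ge2$ tosses of a coin with a uniform prior on its bias.
\begin{enumerate}
\item For $0<\epsilon<1$, a quantum learner with $D=O(\sqrt{L\log(L/\epsilon)})$ stays within trace distance $\epsilon$ of $\psi_h$ for every record $h$ of length at most $L$.
\item There is a constant $\epsilon_0>0$ with the following property. If a learner's output is within total variation distance $\epsilon_0$ of the posterior for every record of length $L$, then $D=\Omega(\sqrt L)$. If the learner is classical, then $D=\Omega(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=\sin^2\phi$. After $s$ heads in $t\ge1$ tosses, $\psi_h$ is proportional to $f(\phi)=\sin^s\!\phi\,\cos^{t-s}\!\phi$. This trigonometric polynomial has at most $t+1$ nonzero Fourier coefficients. Let $f_*$ be its maximum modulus on the real line. Since $|\sin(\phi+iv)|^2+|\cos(\phi+iv)|^2=\cosh2v$, homogeneity gives
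\[
|f(\phi+iv)|\le f_*(\cosh 2v)^{t/2}\le f_*e^{tv^2}.
\]
Shifting the contour to $|v|=|k|/(2t)$ bounds the $k$th Fourier coefficient by $f_*e^{-k^2/4t}$. Also,
\[
\int_0^1f^2\,\mathrm{d}x=\frac1{(t+1)\binom ts}\ge\frac{f_*^2}{t+1}.
\]
Every $\psi_h$ thus lies within distance $\delta=(L+1)^{3/2}e^{-m^2/4L}$ of the subspace of $L^2[0,1]$ spanned by the $e^{ik\phi}$ with $|k|\le m$. We use this subspace, which contains the prior state, as the register. Each step applies the channel of Theorem~\ref{thm:conj} and then measures the projector onto the subspace, substituting a fixed state if the result is negative. This changes the ideal state by at most $2\delta$ in trace distance. Channels do not increase trace distance, so the total error is at most $2L\delta$. Taking $m=O(\sqrt{L\log(L/\epsilon)})$ proves the first claim.

For the second claim, let $c$ be a large constant, $\epsilon_0=c^{-2}$ and $n=\lfloor L/2\rfloor$. In experiment $j$, the first $L-n$ tosses are fixed and contain $s_j=j\lceil3c\sqrt L\rceil$ heads, and the last $n$ are fair. There are $\Omega(\sqrt L)$ such experiments. Let $n/2+\Sigma$ be the number of heads among the fair tosses. For an exact posterior sample $x$, put
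\[
Z=(L+2)x-(s_j+n/2+1).
\]
The mean and variance of the beta distribution give $\EE[Z|\Sigma]=\Sigma$ and $\EE Z^2\le L$. Call the set of $x$ with $|Z|\le c\sqrt L$ window $j$. The windows are disjoint, and in experiment $j$ the learner misses window $j$ with probability at most $2/c^2$. A $D$-level system identifies one of $k$ equally likely alternatives with probability at most $D/k$. Hence $D=\Omega(\sqrt L)$.

Now let the learner be classical. A node is a pair consisting of a time $t\ge L-n$ and a memory state. Let $p_j$ be the probability of ending in window $j$ from a given node when the remaining tosses are fair. Assign the node to $j$ if $p_j>1/2$. No node is assigned twice. In experiment $j$, the process $1-p_j$ is a nonnegative martingale with mean at most $2/c^2$. The run therefore leaves the nodes assigned to $j$ with probability at most $4/c^2$.

Modify the learner so that it enters an absorbing state when this happens. Let $\tilde Z$ be its output, rescaled like $Z$, and set $\tilde Z=0$ if it is absorbed or misses the window. We can couple $Z$ and $\tilde Z$ so that they differ with probability $p=O(c^{-2})$. H\"older's inequality gives
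\[
|\EE[(Z-\tilde Z)\Sigma]|\le\|\Sigma\|_4\big(\|Z\|_2\,p^{1/4}+c\sqrt L\,p^{3/4}\big)=O(L/\sqrt c).
\]
Since $\EE[Z\Sigma]=n/4$, a sufficiently large $c$ ensures $\EE[\tilde Z\Sigma]\ge n/8$. Let $Y$ be the conditional mean of $\Sigma$ given the final state of the modified learner. Then $\EE[\tilde ZY]\ge n/8$ and $|\tilde Z|\le c\sqrt L$, so $\EE Y^2=\Omega(L)$.

By Lemma~\ref{lem:coin} in Appendix~\ref{app:coin}, the modified learner has $\Omega(L^{3/2})$ nodes. All but $n+1$ of them are assigned to $j$. Summing over $j$ gives $D(n+1)=\Omega(L^2)$.
\end{proof}

Thus $\frac12\log_2L+O(\log\log L)$ qubits suffice, whereas a classical learner needs $\log_2L-O(1)$ bits. The formulas of Theorem~\ref{thm:conj} also update a classical sample correctly. The lower bound shows that this sample cannot be rounded at every step to the width of the posterior, although its qsample can be truncated at nearly that scale.

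\section{Conclusion}

For Gaussian, Poisson and multinomial data, a single qsample and a clock suffice for exact Bayesian learning. No postselection, classical backup or repetition code is needed. Among smooth models with a steep family of continuous or count statistics, these are the only possibilities. For a coin, the resulting learner is quadratically smaller in dimension than every classical one, up to a logarithmic factor.

Our converse concerns exact updates, and it does not exclude good approximate learners for other models. For exponential families that are not steep, or whose statistic is neither continuous nor a count vector, we have only the conclusions of Theorem~\ref{thm:exp}. We also do not know which priors, other than the conjugate ones, make the three families failure-free.

\appendix
\section{Count Data}\label{app:count}

Here we prove the second claim of Theorem~\ref{thm:class}. We continue the rate function beyond each corner of $C$, and then show that it is entire once its logarithmic singularities are removed. By Theorem~\ref{thm:exp}, each $F_u$ with $u\in S$ is the Laplace transform of a measure $\nu_u$. Its open domain of convergence $\DD_u$ contains $M$.

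Call $v\in S$ a \emph{corner} if there is a basis $b_1,\ldots,b_d$ of $\ZZ^d$ such that every $v+b_i$ lies in $S$ and $S\subseteq v+\sum_i\ZZ_{\ge0}b_i$. The affine coordinate functions of this frame are the \emph{walls} of $v$. The origin is a corner. Our hypotheses are invariant under affine automorphisms of $\ZZ^d$, so statements about the origin apply to every corner in its own frame.

Let $\Phi(z)=\sum_{k\in S}\mu(k)z^k$ and $z_i=e^{\eta_i}$. On $M$ we have
\begin{equation}
z_i\,\partial_i\Phi(z)=y_i\Phi(z),\qquad F_u(y)=\Phi(z)\,z^{-u}.\label{eq:mean}
\end{equation}
Put $K=\log F_0$ and $J_0=I-\sum_i(y_i\log y_i-y_i)$, so that $z_i=y_ie^{\partial_iJ_0}$.

\begin{lemma}\label{lem:corner}
The following statements hold.
\begin{enumerate}
\item The origin lies in $\DD_0$, the function $\Phi$ is entire, and $\log\Phi$ is concave on $\RR_+^d$.
\item The measure $\nu_0$ is carried by $\RR_+^d$. Hence $F_0$ is nondecreasing in each coordinate and $\DD_0-\RR_+^d=\DD_0$.
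\item The functions $K$ and $J_0$ extend holomorphically to $\DD_0+i\RR^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Because $\mu(0)$ and all $\mu(e_i)$ are positive,~\eqref{eq:mean} defines a biholomorphism between neighborhoods of $z=0$ and $y=0$, with each $z_i/y_i$ holomorphic and nonzero. So $F_0$ and $J_0$ are analytic at the origin, and (L2) gives $0\in\DD_0$. Comparing Taylor series in the identity $K=y\cdot\nabla J_0-J_0+\sum_iy_i$ gives
\begin{equation}
J_0(y)=J_0(0)+y\cdot\nabla J_0(0)+\int_0^1\frac{K(\lambda y)-K(0)-\lambda y\cdot\nabla K(0)}{\lambda^2}\,\mathrm{d}\lambda.\label{eq:J}
\end{equation}
This extends $J_0$, and with it $z(y)$, analytically to $\DD_0$. It also shows that $J_0$ is convex, since $K$ is.

On $M$ it follows that $H\succeq{\rm diag}(1/y_i)$. The matrix with entries $z_iz_j\partial_i\partial_j\log\Phi$ equals $H^{-1}-{\rm diag}(y_i)$ and is therefore negative semidefinite. Concavity along rays gives $\sum_iy_i=z\cdot\nabla\log\Phi(z)\le z\cdot\nabla\log\Phi(0)$. The mean is thus bounded when $z$ is bounded. By steepness, $A$ is finite everywhere. This proves the first claim. By analytic continuation,~\eqref{eq:mean} with $u=0$ now holds on all of $\DD_0$.

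For the second claim, suppose that some $y^*$ with all coordinates negative lies on the boundary of $\DD_0$. Along $y=\lambda y^*$ with $0<\lambda<1$, consider
\[
H={\rm diag}(1/y_i)+\nabla^2J_0,
\]
the Jacobian of $y\mapsto(\log|z_i|)_i$. Since $\Phi(z)=F_0>0$, equation~\eqref{eq:mean} gives this map an analytic left inverse, so $H$ is nonsingular. It is negative definite for small $\lambda$ and hence for all $\lambda<1$. Convexity of $J_0$ then gives
\[
{\rm diag}(1/y_i)\preceq H\prec0 .
\]
Thus $H$ and $\nabla K=Hy$ stay bounded as $\lambda\to1$. It follows that $z$ tends to a point $z^*$ with nonzero coordinates and $\Phi(z^*)>0$. The Jacobian of the left inverse is nonsingular at $z^*$, because its inverse $H$ stays bounded. By the inverse function theorem, $F_0(\lambda y^*)$ continues analytically through $\lambda=1$. This contradicts (L2).

So $\DD_0$ contains the open negative orthant. Along each ray in that orthant, $\frac{\mathrm d}{\mathrm d\lambda}K(\lambda y)=\lambda\, y\cdot Hy<0$. The function $F_0$ is therefore bounded there, which forces $\nu_0$ to be carried by $\RR_+^d$.

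For the third claim it suffices, by~\eqref{eq:J}, to show that $F_0$ has no zeros in the tube. Let $y^*$ be a zero with no vanishing coordinate. The complex numbers $\lambda$ for which $\lambda y^*$ lies in the tube form a convex open set containing $0$ and $1$. Near $0$ we have
\[
\frac{\mathrm d}{\mathrm d\lambda}\log z_j(\lambda y^*)=\frac{\partial_jF_0(\lambda y^*)}{\lambda F_0(\lambda y^*)},
\]
and the right side is meromorphic on the whole set. Let $\rho_j$ be its residue at $\lambda=1$. Continuation around a loop that encircles only this singularity multiplies $z_j$ by $e^{2\pi i\rho_j}$. The new branch still solves the first equation in~\eqref{eq:mean}, because $\Phi$ is entire, and it still tends to $0$ as $\lambda\to0$. Local uniqueness near the origin forces $\rho\in\ZZ^d$. Moreover, $\rho\cdot y^*$ is the order of the zero of $F_0(\lambda y^*)$ at $1$, a positive integer.

The zero set of $F_0$ therefore lies in countably many hyperplanes with real coefficients, including the coordinate hyperplanes. If it is nonempty, it has complex dimension $d-1$ and so contains an open piece of one of them. Then $F_0$ vanishes on the whole intersection of that hyperplane with the tube, which is convex. The real part of any point in this intersection is a real zero of $F_0$, which is impossible.
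\end{proof}

\begin{lemma}\label{lem:walls}
Let $v$ be a corner with basis $b_1,\ldots,b_d$, and let $W$ be a wall of any corner.
\begin{enumerate}
\item If $W(v)=0$, then $W$ is a wall of $v$. Otherwise $W>0$ on $\DD_v$, and $W$ is nonincreasing along every $b_i$.
\item There are finitely many corners.
\item For each $i$, either the ray $v+\RR_+b_i$ lies in $C$, or its last point in $S$ is a corner.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $C\cap\{W=0\}$ is a face of dimension $d-1$, and $C$ coincides with an orthant near $v$. If $W(v)=0$, then $W$ is a positive multiple of a wall of $v$. Both functions map $\ZZ^d$ onto $\ZZ$, so they are equal.

If $W(v)>0$, use the frame of a corner in which $W=y_1$. Take $p$ near the origin of that frame, with $p_1=0$ and all other coordinates positive. Since $v_1>0$, the function $F_v=\Phi z^{-v}$ diverges at $p$, so $p\notin\DD_v$. Some open half-space with $p$ on its boundary therefore contains $\DD_v$. It contains $M$, which equals $\{W>0\}$ near $p$, so it must be $\{W>0\}$. By Lemma~\ref{lem:corner}, $\DD_v$ contains the rays $v-\RR_+b_i$. This proves the first claim.

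In particular, each corner either zeroes or maximizes any given wall on $C$. Applying this to the $d$ walls of the origin proves the second claim.

For the third, take $v=0$ and $i=1$, and suppose that $ne_1$ is the last point of $S$ on the ray. Since $S=C\cap\ZZ^d$, the vector $e_1$ is not a recession direction of $C$. For $j>1$ the function $\partial_j\Phi(z_1,0)$ is therefore a nonzero polynomial. Write its degree as $n-\rho_j$. Concavity gives
\[
\log\Phi(z)\le\log\Phi(z_1,0)+\sum_{j>1}z_j\frac{\partial_j\Phi(z_1,0)}{\Phi(z_1,0)}.
\]
Set $z_j=z_1^{\rho_j}$ and let $z_1\to\infty$. The right side is $n\log z_1+O(1)$, so every $k\in S$ satisfies
\begin{equation}
k_1+\sum_{j>1}\rho_jk_j\le n.\label{eq:wall}
\end{equation}
The points $(n-1)e_1$ and $(n-\rho_j)e_1+e_j$ lie in $S$. Hence $ne_1$ is a corner, with basis consisting of $-e_1$ and the vectors $e_j-\rho_je_1$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:class}]
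Define
\[
J=I-\sum_W(W\log W-W),
\]
where the sum runs over the finitely many distinct walls. By Lemmas~\ref{lem:corner} and~\ref{lem:walls}, $J$ extends holomorphically to the tube over $\DD_v$ for each corner $v$. These extensions agree, because the sets $\DD_v$ are convex and all contain $M$.

The connected open set $\bigcup_v\DD_v$ has convex hull $\RR^d$. Otherwise some nonzero linear function $\ell$ is bounded below on it, and hence on $C$. Take a corner $v$ at which $\ell$ is smallest. The third part of Lemma~\ref{lem:walls} gives $\ell(b_i)\ge0$ for all $i$. Then $\ell$ is unbounded below on $v-\sum_i\RR_+b_i\subseteq\DD_v$, a contradiction.

Bochner's theorem states that a holomorphic function on the tube over a connected open set extends to the tube over its convex hull~\cite{Hormander}. So $J$ is entire. In the frame of the origin,
\begin{equation}
z_i=y_i\,e^{\partial_iJ}\prod_{W(0)>0}W^{\partial_iW},\label{eq:z}
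\end{equation}
and the exponents $\partial_iW$ are nonpositive integers by Lemma~\ref{lem:walls}. We next show that $J$ is affine.

Suppose first that the ray $\RR_+e_i$ lies in $C$. Walls are nonnegative on $C$, so all the exponents in~\eqref{eq:z} vanish. Fix $y\in M$. By Lemma~\ref{lem:corner}, $K(y+se_i)$ is entire in $s$ and nondecreasing for real $s$. Taking $u=ke_i$ in~\eqref{eq:hess} and letting $k\to\infty$ gives $\partial_iH\preceq0$. Thus $H$ is bounded for $s\ge0$, and $K=O(s^2)$ as $s\to+\infty$. For complex $s$ it follows that
\[
{\rm Re}\,K(y+se_i)\le K(y+({\rm Re}\,s)e_i)\le c(1+|s|^2).
\]
By the Borel--Carath\'eodory inequality, $K(y+se_i)$ is a polynomial of degree at most two. Being monotone, it is affine. The coordinate $\xi_i$ is then constant $\nu_0$-almost everywhere, so $\partial_iK$ is constant. By~\eqref{eq:J}, $\partial_iJ=\partial_iJ_0$ is constant too. Equation~\eqref{eq:mean} now shows that $\partial_i\log\Phi$ is a constant $a_i$, so $\Phi$ depends on $z_i$ only through a factor $e^{a_iz_i}$.

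Each remaining coordinate is bounded on $S$. This follows from~\eqref{eq:wall}, whose coefficients $\rho_j$ are nonnegative by the first part of Lemma~\ref{lem:walls}. After the exponential factors are removed, $\Phi$ is therefore a polynomial. The remaining $y_i$ are rational functions of the remaining $z_i$ with nonsingular Jacobian, so these $z_i$ are algebraic functions of $y$. By~\eqref{eq:z}, each $e^{\partial_iJ}$ is algebraic. An entire algebraic function is a polynomial, and a polynomial without zeros is constant. Hence $J$ is affine.

Finally, restrict~\eqref{eq:z} to the axis of a bounded coordinate, near the origin. There $z_i$ is a rational function of $y_i$ of degree $\sum_{W(0)>0}|\partial_iW|\ge1$. By~\eqref{eq:mean} it has a rational inverse, so its degree is one. The walls that miss the origin thus have the form
\[
W=n_W-\sum_{i\in B_W}y_i,
\]
where the $n_W$ are positive integers and the sets $B_W$ partition the bounded coordinates. Up to an affine function, $I$ is then the rate function of independent multinomial vectors, with $n_W$ trials on the block $B_W$, and independent Poisson variables on the other coordinates. Adding an affine function to $I$ only shifts the natural parameter and the normalization, so the two families coincide.
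\end{proof}

\section{Classical Memory for a Fair Coin}\label{app:coin}

The following lemma is a version of the coin-problem bound of~\cite{BGZ}. We include a proof because we need a bound on the total number of nodes, with no logarithmic loss.

\begin{lemma}\label{lem:coin}
A classical learner reads $n$ independent uniform variables $\xi_t=\pm\frac12$. Its initial state is independent of them, and it has $N$ nodes in total at times $1,\ldots,n$. If $Y$ is the conditional mean of $\sum_t\xi_t$ given the final state, then $N\ge2(\EE Y^2)^2/\sqrt n$.
\end{lemma}
\begin{proof}
Let $Y_t$ be the conditional mean of $\xi_1+\cdots+\xi_t$ given the state at time $t$, and let $U_t(a)=\EE|Y_t-a|$. The variable $Y_{t+1}$ is a conditional mean of $Y_t+\xi_{t+1}$, so Jensen's inequality gives
\begin{equation}
U_{t+1}(a)\le\tfrac12\big[U_t(a-\tfrac12)+U_t(a+\tfrac12)\big].\label{eq:jensen}
\end{equation}
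Each $U_t$ is the maximum of $|a|$ and at most one further affine function per node at time $t$. List these affine functions $\ell_1,\ell_2,\ldots$ in order of time. Put $R_0=|a|$ and $R_k=\max(R_{k-1},\ell_k)$. The last of these functions is $R=\max_tU_t$.

If $\ell_k$ comes from time $t+1$, then $U_t\le R_{k-1}$. By~\eqref{eq:jensen}, the concave function $\varphi_k=\ell_k-R_{k-1}$ cannot be positive at two points a unit apart. It is thus positive only on an interval $I_k$ of length at most one. Let $m_k$ be the maximum of its positive part. Since $\EE Y=0$,
\begin{equation}
\EE Y^2=\int\big(U_n(a)-|a|\big)\,\mathrm{d}a\le\sum_km_k.\label{eq:sum}
\end{equation}

Passing from $R_{k-1}$ to $R_k$ increases $\int(1-R_k'^{\,2})\,\mathrm{d}a$ by $\int_{I_k}\varphi_k'^{\,2}\,\mathrm{d}a$, because $\varphi_k$ vanishes at both ends of $I_k$. By Cauchy--Schwarz this increase is at least $4m_k^2$. The integral starts at zero. Since $R=|a|$ for large $|a|$, it ends at no more than
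\[
2\int_0^\infty(1-R')\,\mathrm{d}a+2\int_{-\infty}^0(1+R')\,\mathrm{d}a=4R(0)\le2\sqrt n.
\]
So $\sum_km_k^2\le\sqrt n/2$. Applying Cauchy--Schwarz to the at most $N$ terms in~\eqref{eq:sum} completes the proof.
\end{proof}

\end{document}
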